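# Closing the Chain: Polar Coding for Coordination of Signals and Actions without a Termination Block

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polar schemes for coordinating signals and actions over a noisy channel chain several blocks, and end with an uncoordinated block or an error-free side link. We ask when the chain can instead be closed on itself. For a given auxiliary variable, and successive cancellation schemes with a fixed number of equal-length blocks, the answer is decided, up to ties, by three single-letter quantities: a conditional entropy, a mean-square error and a Bhattacharyya parameter. If all three favor the channel output over the source, finitely many blocks can be closed into a ring. If one favors the source, a linear number of bits is left over, however the blocks are linked. When the entropy condition holds strictly, the other two can always be met by refining the auxiliary variable. Hence polar codes coordinate every finite-alphabet target that satisfies the Cuff–Schieler constraint strictly, with no termination block and no side link.

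## I. Introduction

Devices in a decentralized network often need their behavior to follow a prescribed joint law, and the signals they exchange are part of that behavior. In the framework of [1], empirical coordination asks that the joint type approach a target, and strong coordination asks that the whole sequence look i.i.d. in total variation. For a source $S$ and a noisy channel with output $Y$, Cuff and Schieler [2] achieve empirical coordination through an auxiliary variable $U$ with $I(U;S)\le I(U;Y)$. Cervia, Luzzi, Bloch and Le Treust [3] gave a polar scheme for this inner bound, and extended it to strong coordination in [4].

In these schemes some polarized bits, the set $A_3$ of [3], are dictated by the source but cannot be decoded from the output. They are carried by the next block, using the chaining technique of [5]–[7]. The last block has no successor. Its bits travel in an extra, uncoordinated block in [3], and over an error-free side link in [4].

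In channel coding, the end of a chain of $k$ blocks only costs a rate of order $1/k$ [6], [8]. In coordination it matters more: an uncoordinated block can produce combinations of actions that the target forbids, and it can be detected in total variation. Earlier work gives conditions under which the polarized sets of a single block are, or are not, aligned [9], [10]. Even for aligned sets, the incompletely polarized indices cause difficulties [11], [12].

In this paper we ask whether the blocks can carry all of one another's bits, so that the chain has no end. To our knowledge this question has not been studied. Simply linking the last block to the first leaves neither node with a place to start. We show that the decoder can start if the *first* indices of a block favor the output, and that the encoder can finish if the *last* indices do. These two properties are governed by a mean-square error and a Bhattacharyya parameter.

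We prove matching converses, up to ties, for equal-length successive cancellation chains with arbitrary links. For binary $U$ we also find the order of the number of blocks needed. Finally, when $I(U;S)<I(U;Y)$, we remove both obstructions by changing $U$ while keeping the target fixed. In that case the extra block of [3] and the side link of [4] are both unnecessary.

The one-time-pad links are those of [3], interleaved decoding orders appear in [6], and the recycling of common randomness follows [4], [13]. Comparison with erasure channels goes back to [9], [10]. We handle unpolarized indices with the Friedgut–Kalai theorem [14]; sharp thresholds of this kind were applied to erasure decoding in [15].

Section II gives the model and the results. Section III describes the closed chain, and Section IV contains the proofs.

## II. Problem statement

### A. Notation

All alphabets are finite. Logarithms are in base 2, $h$ is the binary entropy function, and $\mathbb V$ is the total variation distance, with values in $[0,1]$. For $n=2^m$, let $G_n=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes m}$.

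A *pair* $W=(B|O)$ consists of a bit $B$ and an observation $O$. Its *bias* is the random variable $\theta=|1-2\,\mathbb P\{B=1|O\}|$. We put
$$H(W)=H(B|O),\qquad M(W)=1-\mathbb E\theta^2,\qquad Z(W)=\mathbb E\sqrt{1-\theta^2},\qquad \mu_r(W)=\mathbb E\theta^{2r}.$$
Thus $M$ is four times the minimum mean-square error, and $Z$ is the Bhattacharyya parameter. The standard bounds $4p(1-p)\le h(p)\le2\sqrt{p(1-p)}$ give $M\le H\le Z$.

Two independent copies of $W$ define
$$W^-=(B_1\oplus B_2\,|\,O_1O_2),\qquad W^+=(B_2\,|\,B_1\oplus B_2,O_1O_2).$$
For $s\in\{-,+\}^m$, the pair $W^s$ is obtained by applying $s_1,\dots,s_m$ in turn. If $V=B^{1:n}G_n$, the pairs $(V^j|V^{1:j-1}O^{1:n})$ are the $W^s$ in lexicographic order, with $-$ before $+$. We write $W^{-a}$ and $W^{+a}$ for $a$ equal steps. Similarly, $f_-(x)=2x-x^2$, $f_+(x)=x^2$ and $f_s=f_{s_m}\circ\dots\circ f_{s_1}$.

We use two known facts [16]–[18].

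- **(P1)** $Z(W^+)=f_+(Z(W))$ and $Z(W^-)\le f_-(Z(W))$.
- **(P2)** Let $0<\beta<1/2$. As $m\to\infty$, the fraction of $s$ with $Z(W^s)\le2^{-n^\beta}$ tends to $1-H(W)$, and the fraction with $H(W^s)\ge1-2^{-n^\beta}$ tends to $H(W)$.

### B. System model and main results

Two nodes share a random variable $C$, independent of the source. Node 1 observes an i.i.d. source with law $P_S$ and chooses the inputs of a memoryless channel $P_{Y|X}$. Node 2 observes the outputs and chooses actions $\widehat S$. Both act non-causally. We consider targets $P_{SXY\widehat S}$ that are marginals of
$$P_S\,P_{U|S}\,P_{X|US}\,P_{Y|X}\,P_{\widehat S|UY}.\tag{1}$$
We assume that $|\mathcal U|\ge2$ and that every symbol of $\mathcal U$ has positive probability.

As usual, a non-binary $U$ is polarized level by level. A *labeling* is an injective map $u\mapsto(b_1(u),\dots,b_L(u))\in\{0,1\}^L$ in which $b_1$ is not constant and no $b_l$ is a function of the preceding ones. Hence $L\le\bar L:=|\mathcal U|-1$. For sequences drawn i.i.d. from (1), the polarized vector is
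$$V=\big(b_1(U^{1:n})G_n,\dots,b_L(U^{1:n})G_n\big)\in\{0,1\}^{Ln}.$$
For $O\in\{S,Y\}$, level $l$ polarizes the pair $W_{l,O}=(b_l(U)\,|\,O,b_1(U),\dots,b_{l-1}(U))$.

**Definition 1.** A *chain* with parameters $(n,k,\ell)$ acts on $k$ source blocks $S_1,\dots,S_k$ of length $n$. Each block has its own labeling. A *position* $(i,j)$ is an index $j$ of the polarized vector of block $i$.

Each node visits all positions in its own fixed order. These orders are increasing in $j$ within each block, and may interleave the blocks in any way. Each node classifies the positions in advance as *local* or *linked*.

- Node 1 produces bits $\widetilde V_i^j$. A local bit is drawn, with fresh randomness, from some conditional law given $(S_i,\widetilde V_i^{1:j-1})$. A linked bit is any function of $C$, of an independent private random variable, and of the bits already produced in all blocks.
- Node 1 inverts the transform to obtain $\widetilde U_i$, replacing invalid labels by a fixed symbol, and generates $X_i$ through $P_{X|US}$. From everything it knows, it computes a *termination message* $J\in\{0,1\}^\ell$, which Node 2 receives without error.
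- Node 2 produces estimates $\widehat V_i^j$. A local estimate is any function of $(Y_i,\widehat V_i^{1:j-1})$. A linked estimate is any function of $C$, $J$ and the earlier estimates in all blocks. It then forms $\widehat U_i$ and generates $\widehat S_i$ through $P_{\widehat S|UY}$.

The chain has *error at most* $\epsilon$ if $\mathbb P\{\widehat V\ne\widetilde V\}\le\epsilon$ and $\mathbb V(P_{S_i\widetilde V_i},P_{S^{1:n}V})\le\epsilon$ for every $i$. It is *closed* if $\ell=0$.

The scheme of [3] has this form, with $J=\widetilde V_k[A_3]$ delivered by the extra block. The two error conditions are those on which its analysis rests.

For $u\ne u'$, let $Z_{uu'}(O)=2\sum_o\sqrt{P_{UO}(u,o)P_{UO}(u',o)}$. Define
$$\begin{aligned}
\Delta&=H(U|S)-H(U|Y)=I(U;Y)-I(U;S),\\
\Delta_M&=\max_{b}\ \big[M(b(U)|S)-M(b(U)|Y)\big],\\
\Delta_Z&=\max_{u\ne u'}\ \big[Z_{uu'}(S)-Z_{uu'}(Y)\big],
\end{aligned}$$
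where $b$ ranges over the non-constant maps $\mathcal U\to\{0,1\}$. For binary $U$ these are simply $\Delta_M=M(U|S)-M(U|Y)$ and $\Delta_Z=Z(U|S)-Z(U|Y)$. Below, $\kappa$ is a constant that depends only on the alphabet sizes.

**Theorem 1.** Fix a distribution (1).

(a) Suppose that $\Delta>0$ and $\Delta_M,\Delta_Z\ge\alpha>0$. There are $\gamma>0$ and $k\le k_0(\alpha,|\mathcal U|)/\Delta$ such that, for all large $n$, there is a closed chain with $k$ blocks and error at most $n^{-\gamma}$.

(b) Suppose that one of $\Delta,\Delta_M,\Delta_Z$ is negative. There are $c>0$ and $n_0$, independent of $k$, such that every chain with $n\ge n_0$ and error at most $\epsilon\le1/2$ satisfies
$$\ell/n\ \ge\ c-\kappa k\,h(\epsilon).$$

In case (b), for every fixed $k$, a vanishing error requires at least $(c-o(1))n$ termination bits. The next result describes what happens near the boundary $\Delta=0$.

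**Theorem 2.** Let $U$ be binary with $\Delta\ge0$, and suppose that the biases of $(U|S)$ and $(U|Y)$ have different laws. There are $c>0$ and $n_0$, independent of $k$, such that every chain with $n\ge n_0$ and error at most $\epsilon\le1/2$ satisfies
$$\ell/n\ \ge\ c-k\Delta-\kappa k\,h(\epsilon).$$
If $|\Delta_M|\ge\alpha>0$, then $c$ can be chosen to depend only on $\alpha$.

At $\Delta=0$, the termination rate $\ell/(kn)$ of such a chain therefore cannot decay faster than $1/k$, which is its order in [3]. For binary $U$ under the hypotheses of Theorem 1(a), the least number of blocks in a closed chain with vanishing error is $\Theta(1/\Delta)$, with constants depending only on $\alpha$.

The obstructions $\Delta_M<0$ and $\Delta_Z<0$ can be removed by changing the auxiliary variable.

**Theorem 3.** Let the target be a marginal of (1) with $I(U;S)<I(U;Y)$. The same target has an auxiliary variable with $2|\mathcal U|+2$ symbols for which $\Delta,\Delta_M,\Delta_Z>0$. Repetitions of a closed chain, with no termination block and no side link, achieve each of the following.

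(a) Empirical coordination with a vanishing rate of common randomness. Moreover, with probability tending to one, no tuple $(s,x,y,\hat s)$ of target probability zero occurs at any time.

(b) Strong coordination with any rate of common randomness $R_0>I(U;SX\widehat S|Y)$.

Once the index sets are known, both nodes use $O(\log n)$ arithmetic operations per symbol.

The threshold in (b) is that of the inner bound of [4].

**Example.** Let $U=X=\widehat S$ be a uniform bit, and obtain $S$ and $Y$ from $U$ through independent channels. In the last row below, $Q_e$ erases with probability $e\le0.6$, acts as a BSC$(0.02)$ with probability $0.4$, and is noiseless otherwise. The channel $Q'$ acts as a BSC$(0.2)$ with probability $1/2$ and is noiseless otherwise. Both reveal which case occurred. Put $e_0=h(0.2)/2-0.4\,h(0.02)\approx0.3044$.

| $P_{S\mid U}$ | $P_{Y\mid U}$ | $\Delta$ | $\Delta_M$ | $\Delta_Z$ |
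|---|---|---|---|---|
| BSC(0.11) | BEC(0.45) | $0.050$ | $-0.058$ | $0.176$ |
| BEC(0.55) | BSC(0.11) | $0.050$ | $0.158$ | $-0.076$ |
| $Q_e$ | $Q'$ | $e-e_0$ | $e-0.28864$ | $e-0.288$ |

The first two rows, and the third with $e=0.3$, show that none of the three conditions follows from the others. As $e$ decreases to $e_0$, closed chains for this $U$ exist and need $\Theta(1/(e-e_0))$ blocks. So a chain can be closed when a single block is not enough.

**Remark 1.** The converses concern Definition 1 with a fixed auxiliary variable, not arbitrary codes. Apart from Theorem 2, we do not treat the ties $\min(\Delta,\Delta_M,\Delta_Z)=0$. Our error bound is polynomial in $n$, whereas terminated schemes have bounds of the form $2^{-n^\beta}$.

## III. A closed chain for coordination of signals and actions

### A. Polar coding scheme

We first relate $\Delta_M$ and $\Delta_Z$ to labelings.

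- The first level of a labeling is a non-constant map $b$. Every such map occurs as a first level: follow it by indicators of single symbols, omitting the redundant ones.
- Before the last level, the labels split $\mathcal U$ into cells of size one or two, and at least one cell has size two. The parameter $Z(W_{L,O})$ is the sum of $Z_{uu'}(O)$ over the cells $\{u,u'\}$. Any $\{u,u'\}$ can be made the only such cell, by first using the indicators of all other symbols.

Fix $a\ge1$ and $N=2^a$. The *head* of a block consists of its first $n/N$ indices, and the *tail* of its last $n/N$ indices. They polarize the pairs $W_{1,O}^{-a}$ and $W_{L,O}^{+a}$, respectively.

For the rest of this section, assume the hypotheses of Theorem 1(a). We use two kinds of blocks.

- A *head block* has a labeling with $M(W_{1,S})\ge M(W_{1,Y})+\alpha$. Its *reserve* is its head.
- A *tail block* has a labeling with $Z(W_{L,S})\ge Z(W_{L,Y})+\alpha$. Its *reserve* is its tail.

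Let $W_O^*$ be the pair polarized by the reserve. Lemma 2 in Section IV gives $a$ and $g>0$, depending only on $\alpha$, such that for both kinds
$$M(W_S^*)\ge Z(W_Y^*)+g.\tag{2}$$

For each index $j$, put
$$e_j=1-H(V^j|V^{1:j-1}S^{1:n}),\qquad z_j=Z(V^j|V^{1:j-1}Y^{1:n}).$$
Start with $\mathcal F=\{j:e_j\le n^{-2}\}$ and $\mathcal D=\{j:z_j\le n^{-2}\}$. Then take each index of the reserve that lies in neither set. Add it to $\mathcal F$ if $e_j\le z_j$, and to $\mathcal D$ otherwise. With the names used in [3], let
$$A_1=\mathcal F\setminus\mathcal D,\qquad A_2=\mathcal F\cap\mathcal D,\qquad A_3=(\mathcal F\cup\mathcal D)^c,\qquad A_4=\mathcal D\setminus\mathcal F.$$
By construction, **the reserve contains no index of $A_3$**.

Applying (P2) to each level and using the chain rule gives
$$|\mathcal F|\ge n\big(H(U|S)-o(1)\big),\qquad|\mathcal D^c|\le n\big(H(U|Y)+o(1)\big).\tag{3}$$
Also $|A_2|-|A_3|=|\mathcal F|-|\mathcal D^c|$. The same count applies inside the reserve, where $H(W_S^*)-H(W_Y^*)\ge g$ by (2). Hence, for large $n$ and with $\rho=g/(2N)$,
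$$|A_2|\ge|A_3|+n\Delta/2,\qquad|A_2\cap\text{reserve}|\ge\rho n,\qquad|A_3|\le\bar Ln.\tag{4}$$

### B. Orders and links

Set
$$w=\lceil\bar L/\rho\rceil,\qquad q=w+\lceil2w\bar L/\Delta\rceil,\qquad k=2q.$$
Since $\Delta\le\log|\mathcal U|\le\bar L$, we have $k\le8w\bar L/\Delta$. Blocks $1,\dots,q$ are tail blocks, and blocks $q+1,\dots,2q$ are head blocks. Bits are passed around the ring
$$1\to\cdots\to q\ \xrightarrow{\ \text{heads}\ }\ q+1\to\cdots\to2q\ \xrightarrow{\ \text{tails}\ }\ 1,$$
and the two nodes cut this ring at different places.

- **Node 1** visits blocks $1,\dots,2q$ in turn, but postpones the tails of blocks $1,\dots,w$ to the very end.
- **Node 2** first visits the heads of blocks $q+1,\dots,q+w$. It then visits blocks $q,\dots,1$, and finally what remains of blocks $2q,\dots,q+1$.

We construct an injection $\varphi$ from the $A_3$ positions of all blocks to the $A_2$ positions such that
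$$p\text{ precedes }\varphi(p)\text{ at Node 1},\qquad\varphi(p)\text{ precedes }p\text{ at Node 2}.\tag{5}$$

*Links between the halves.* Map the $A_3$ positions of block $q$ into the $A_2$ positions of the heads of blocks $q+1,\dots,q+w$. Map those of block $2q$ into the $A_2$ positions of the tails of blocks $1,\dots,w$. There is room by (4), since $w\rho\ge\bar L$. Property (5) is immediate from the two orders.

*Links within a half.* Number the blocks of the half $1,\dots,q$. List the $A_3$ positions of blocks $1,\dots,q-1$, and separately the $A_2$ positions of blocks $w+1,\dots,q$, both in their natural order. Match the two lists starting from their ends. For $1\le i<q$ we have
$$(q-i)|A_3|\le\big(q-\max(i,w)\big)|A_2|.$$
For $i\ge w$ this follows from $|A_3|\le|A_2|$. For $i<w$ it follows from $(q-w)(|A_2|-|A_3|)\ge w\bar Ln\ge w|A_3|$.

So every listed $A_3$ position is matched into a later block of the same half. Neither matched position lies in a postponed tail or an early head, because $A_3$ avoids the reserve and the first $w$ blocks are not used as targets. Hence (5) holds.

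### C. Encoding and decoding

The common randomness contains an independent uniform bit $C(p)$ for each position $p$ in $A_1\cup A_3$. Each node follows its own order and applies the following rules, which are well defined by (5).

| Position | Node 1 | Node 2 |
|---|---|---|
| $p\in A_1$ | $C(p)$ | $C(p)$ |
| $\varphi(p)\in A_2$ | $\widetilde V(p)\oplus C(p)$ | decode |
| other positions of $A_2$ | private uniform bit | decode |
| $p\in A_3$ | sample | $\widehat V(\varphi(p))\oplus C(p)$ |
| $p\in A_4$ | sample | decode |

To *sample* position $(i,j)$ is to draw from $P_{V^j|V^{1:j-1}S^{1:n}}(\cdot\,|\widetilde V_i^{1:j-1},S_i)$. To *decode* it is to maximize $P_{V^j|V^{1:j-1}Y^{1:n}}(\cdot\,|\widehat V_i^{1:j-1},Y_i)$. Conditional laws given null events are taken to be uniform.

No termination message is used. Each node runs successive cancellation once on each level of each block, at a total cost of $O(k\bar Ln\log n)$.

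### D. Rate of common randomness

By (3), one ring uses at most $kn(H(U|Y)+o(1))$ common bits. In Section IV-D we reduce the rate by reusing or recycling these bits over several rings.

## IV. Proofs of the theorems

### A. Preliminary results

The following five lemmas are proved in the Appendix. The first three compare polarization with the erasure recursion.

**Lemma 1.** For every pair $W$ and every $s$,
$$f_s(M(W))\le H(W^s)\le Z(W^s)\le f_s(Z(W)).$$

**Lemma 2.** For each $\alpha\in(0,1]$ there are $a\ge1$ and $g>0$ such that, for all pairs $W,W'$:

(i) if $M(W')\ge M(W)+\alpha$, then $M(W'^{-a})\ge Z(W^{-a})+g$;

(ii) if $Z(W')\ge Z(W)+\alpha$, then $M(W'^{+a})\ge Z(W^{+a})+g$.

**Lemma 3.** For $0\le x<y\le1$ there is $\gamma_0>0$ such that, for all large $m$,
$$\sum_{s\in\{-,+\}^m}\min\{f_s(x),\,1-f_s(y)\}\le2^{-\gamma_0m}.$$

For the converses, define the *deficit* of position $(i,j)$ by
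$$d(i,j)=H(V^j|V^{1:j-1}Y^{1:n})-H(V^j|V^{1:j-1}S^{1:n}),$$
computed under the i.i.d. law with the labeling of block $i$. Write $d(\tau)$ for the sum over a set $\tau$ of positions. The deficits of one block sum to $-n\Delta$.

**Lemma 4.** Consider a chain with error at most $\epsilon\le1/2$. If $\tau$ is an initial segment of the order of Node 2, or a final segment of the order of Node 1, then
$$\ell\ge d(\tau)-\kappa kn\,h(\epsilon).$$

Laws on $[0,1]$ are determined by their even moments. So two pairs whose biases have different laws differ in some $\mu_r$.

**Lemma 5.** Suppose that $\mu_r(W)>\mu_r(W')$ at the first $r$ for which these moments differ. There are $a\ge1$ and $g>0$ with the following property. For any power of two $n'$, let $\Phi_t(W)$ be the entropy of the first $t$ bits of the polar transform of $n'$ independent copies of $W^{-a}$, given their observations. Then
$$\Phi_t(W')\ge\Phi_t(W)\quad(t\le n'),\qquad\Phi_{n'}(W')\ge\Phi_{n'}(W)+gn'.$$
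If $M(W')\ge M(W)+\alpha$, then $a$ and $g$ can be chosen to depend only on $\alpha$.

### B. Achievability proof

We prove Theorem 1(a). In the reserve, the index corresponding to the string $s$ satisfies, by Lemma 1,
$$z_j\le f_s(Z(W_Y^*)),\qquad e_j\le1-f_s(M(W_S^*)).$$
By (2) and Lemma 3, the sum of $\min(e_j,z_j)$ over the reserve is polynomially small in $n$. The indices originally placed in $\mathcal F$ and $\mathcal D$ contribute $O(1/n)$ in total. Therefore, for some $\gamma_1\in(0,1]$,
$$\zeta_n:=\sum_{\text{blocks}}\Big(\sum_{j\in\mathcal F}e_j+\sum_{j\in\mathcal D}z_j\Big)=O(n^{-\gamma_1}).$$

At every position in $\mathcal F$, Node 1 uses a uniform bit that it has not used before. The resulting bit is thus uniform given the sources and all earlier bits. Let $\widetilde P$ be the law of the sources and polarized vectors of all $k$ blocks, and let $P$ be their i.i.d. counterpart. As in [3, Lemma 5], the chain rule gives
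$$\mathbb D(P\|\widetilde P)=\sum_{\text{blocks}}\sum_{j\in\mathcal F}e_j\le\zeta_n.$$
By Pinsker's inequality, $\mathbb V(P,\widetilde P)\le\sqrt{\zeta_n}$. This bound persists when the channel inputs and outputs are appended, since the same kernel generates them under both laws.

Consider the first wrong estimate in the order of Node 2. It is not in $A_1$, and by (5) it is not in $A_3$. Hence at some position in $\mathcal D$ the decoding rule fails when given the true earlier bits. This event depends only on the polarized vectors and the channel outputs, and under $P$ its probability is at most the sum of the corresponding $z_j$. Thus
$$\mathbb P\{\widehat V\ne\widetilde V\}\le\zeta_n+\sqrt{\zeta_n}.$$
This proves Theorem 1(a), with any $\gamma<\gamma_1/2$. ∎

Generating $\widehat S$ from $\widetilde U$ instead of $\widehat U$ changes the joint law by at most the decoding error. We therefore also have the following statement about a whole ring:
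$$(S,X,Y,\widehat S,\widetilde V,\widehat V)\text{ is within }O(n^{-\gamma})\text{ in total variation of the i.i.d. }(S,X,Y,\widehat S,V,V).\tag{6}$$

### C. Converse proofs

*Proof of Theorem 1(b).* If $\Delta<0$, apply Lemma 4 to the set of all positions. Its deficit is $kn|\Delta|\ge n|\Delta|$.

Suppose that $\Delta_M<0$. Every labeling then has $M(W_{1,Y})\ge M(W_{1,S})+|\Delta_M|$. Lemma 2(i) gives $a$ and $g$, the same for all labelings, such that
$$M(W_{1,Y}^{-a})\ge Z(W_{1,S}^{-a})+g.$$
By Lemma 1 and the monotonicity of $f_s$, every position in a head has a nonnegative deficit. By the chain rule, a whole head has deficit
$$\frac nN\big(H(W_{1,Y}^{-a})-H(W_{1,S}^{-a})\big)\ge\frac{gn}N.$$

Let $\tau$ be the shortest initial segment of the order of Node 2 that contains a whole head. Each block is visited in increasing order, so $\tau$ contains only head positions. Hence $d(\tau)\ge gn/N$, and Lemma 4 gives the claim with $c=g/N$.

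Suppose that $\Delta_Z<0$. By Section III-A, every labeling has $Z(W_{L,Y})\ge Z(W_{L,S})+|\Delta_Z|$. Lemmas 1 and 2(ii) show in the same way that tail positions have nonnegative deficits, and that a whole tail has deficit at least $gn/N$. The shortest final segment of the order of Node 1 that contains a whole tail contains only tail positions. Apply Lemma 4 to this segment. ∎

*Proof of Theorem 2.* Apply Lemma 5 to $(U|S)$ and $(U|Y)$ in the appropriate order, with $n'=n/N$ and $N=2^a$. Put $c=g/N$.

Suppose first that $W=(U|S)$. Every initial part of a head then has a nonnegative deficit, and a whole head has deficit at least $cn$. The shortest initial segment of the order of Node 2 containing a whole head has deficit at least $cn$, and Lemma 4 applies.

Suppose instead that $W=(U|Y)$. The signs are now reversed. The shortest initial segment $\tau$ of the order of Node 1 containing a whole head has $d(\tau)\le-cn$. Its complement is a final segment, with deficit
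$$-kn\Delta-d(\tau)\ge cn-kn\Delta.$$
Lemma 4 again gives the claim. The dependence of $c$ on $\alpha$ alone is the last assertion of Lemma 5. ∎

### D. Proof of Theorem 3

*Refining the auxiliary variable.* We have $I(U;Y|S)\ge I(U;Y)-I(U;S)>0$. So there are a source symbol $s$ and symbols $u_0\ne u_1$ such that $P_{SU}(s,u_0)$ and $P_{SU}(s,u_1)$ are positive, and the laws $Q_b=P_{Y|S=s,U=u_b}$, $b=0,1$, are different.

Fix $0<t<\min_bP_{SU}(s,u_b)$. Generate $U'$ and a bit $T$ from $(S,U)$ and independent randomness as follows.

- If $(S,U)=(s,u_b)$, then with probability $t/P_{SU}(s,u_b)$ let $U'$ be a new symbol $*_b$, and put $T=b$.
- In all remaining cases, draw a fair bit $T$ and put $U'=(U,T)$.

The variable $U'$ has $2|\mathcal U|+2$ symbols and determines both $U$ and $T$. It therefore satisfies (1) with the same target.

Let $E$ be the indicator of $U'\in\{*_0,*_1\}$, so that $\mathbb P\{E=1\}=2t$. Given $(U,E)$, the variable $U'$ is independent of $(S,X,Y,\widehat S)$. Hence $I(U';SXY\widehat S|U)\le h(2t)$, and
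$$I(U';Y)-I(U';S)\ge\Delta-h(2t),\qquad I(U';SX\widehat S|Y)\le I(U;SX\widehat S|Y)+h(2t).$$
Choose $t$ so small that the first bound is positive and, for part (b), the second is less than $R_0$.

The two new symbols have equal probability, and both force $S=s$. So $T$ is uniform and independent of $S$, and $M(T|S)=1$. On the other hand,
$$P_{TY}(0,y)-P_{TY}(1,y)=t\big(Q_0(y)-Q_1(y)\big)$$
is nonzero for some $y$, so $M(T|Y)<1$. Thus $\Delta_M>0$ for $U'$. Finally,
$$Z_{*_0*_1}(S)=2t>2t\sum_y\sqrt{Q_0(y)Q_1(y)}=Z_{*_0*_1}(Y),$$
so $\Delta_Z>0$ as well.

We now build the ring of Section III for $U'$ and run it $m=\log n$ times.

*Empirical coordination.* Use the same $C$ in every ring, so that its rate is $O(1/m)$. Each ring separately satisfies (6). Fix $\delta>0$. By Chebyshev's inequality, the probability that a given ring has a type more than $\delta$ from the target, or contains a tuple of target probability zero, is $O(n^{-\gamma}+n^{-1}\delta^{-2})$. A union bound over the $m$ rings and the convexity of $\mathbb V$ prove (a).

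*Strong coordination.* Write $\Omega=(S,X,Y,\widehat S)$. In each block, select the indices with
$$H(V^j|V^{1:j-1}\Omega^{1:n})\ge1-n^{-2}.$$
Let $K$ and $\widehat K$ be the two nodes' versions of the selected bits in a ring, truncated if necessary to the length of $C$. By (P2), there are at least $kn(H(U'|\Omega)-o(1))$ such bits before truncation.

Under the i.i.d. law, the entropy of $K$ given all signals and actions of the ring is within $k\bar L/n$ of its length. By Pinsker's inequality and (6), the output of the ring is therefore within $O(n^{-\gamma})$ of an ideal output. In that output the signals and actions are i.i.d., and $K=\widehat K$ is uniform and independent of them.

In the next ring, the nodes use $K$ and $\widehat K$, completed by fresh common bits, in place of $C$. Replace the outputs of the rings by ideal outputs one at a time, in chronological order. Each replacement costs $O(n^{-\gamma})$, since processing cannot increase total variation. The entire sequence of signals and actions is thus within $O(mn^{-\gamma})=o(1)$ of the i.i.d. target.

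By Section III-D, the rate of common randomness is at most
$$H(U'|Y)-H(U'|\Omega)+o(1)=I(U';SX\widehat S|Y)+o(1),$$
which is less than $R_0$ for large $n$. This proves (b). The complexity bound was given in Section III-C. ∎

## Appendix

### A. Proof of Lemma 1

The upper bounds follow from $H\le Z$ and (P1). Since $f_\pm$ are increasing and $M\le H$, it remains to show that $M(W^\pm)\ge f_\pm(M(W))$.

The bias of $W^-$ is the product of two independent biases. Therefore
$$\mu_r(W^-)=\mu_r(W)^2,\tag{7}$$
and in particular $M(W^-)=f_-(M(W))$.

For the plus step we may assume that $Z=Z(W)>0$. For observations $o$ with $P(0,o)P(1,o)>0$, put
$$\omega(o)=2\sqrt{P(0,o)P(1,o)},\qquad\lambda(o)=\tfrac12\ln\frac{P(0,o)}{P(1,o)}.$$
Then $\sqrt{1-\theta^2}=\operatorname{sech}\lambda$ and $\omega(o)=P(o)\operatorname{sech}\lambda(o)$. Draw $o$ from $\omega/Z$, and let $\Lambda$ be $\lambda(o)$ with an independent uniform sign. We obtain $M(W)=Z\,\mathbb E\operatorname{sech}\Lambda$.

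The observation $(v,o_1,o_2)$ of $W^+$ has weight $\omega(o_1)\omega(o_2)/2$, and its value of $\lambda$ is $(-1)^v\lambda(o_1)+\lambda(o_2)$. So the plus step adds two independent copies of $\Lambda$. With $N=2^a$, this gives
$$M(W^{+a})=Z^N\,\mathbb E\operatorname{sech}(\Lambda_1+\dots+\Lambda_N).\tag{8}$$
By the convexity of $x\mapsto1/x$,
$$\frac{\operatorname{sech}(x+y)+\operatorname{sech}(x-y)}2\ge\frac2{\cosh(x+y)+\cosh(x-y)}=\operatorname{sech}x\,\operatorname{sech}y.$$
Since $\Lambda$ is symmetric, (8) with $a=1$ yields $M(W^+)\ge M(W)^2$. ∎

### B. Proof of Lemma 2

(i) Put $\mu=\mu_1(W)$ and $\mu'=\mu_1(W')$. Then $\mu\ge\alpha$ and $\mu'\le(1-\alpha)\mu$. By (7) and Jensen's inequality,
$$Z(W^{-a})\le\sqrt{1-\mu^N}\le1-\mu^N/2,\qquad M(W'^{-a})=1-\mu'^N.$$
Hence
$$M(W'^{-a})-Z(W^{-a})\ge\mu^N\big[\tfrac12-(1-\alpha)^N\big].$$

(ii) Put $Z'=Z(W')$. Then $Z'\ge\alpha$ and $Z(W)\le(1-\alpha)Z'$. Since $\lambda^2\operatorname{sech}\lambda\le2$, the variable $\Lambda$ of $W'$ satisfies $\mathbb E\Lambda^2\le2/Z'\le2/\alpha$. It has mean zero, so $\mathbb E|\Lambda_1+\dots+\Lambda_N|\le\sqrt{2N/\alpha}$.

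Using (8), the bound $\operatorname{sech}x\ge e^{-|x|}$ and Jensen's inequality, we get
$$M(W'^{+a})-Z(W^{+a})\ge Z'^N\big[e^{-\sqrt{2N/\alpha}}-(1-\alpha)^N\big].$$

Choose $a$ so large that both brackets are positive. Then take $g$ to be $\alpha^N$ times the smaller bracket. ∎

### C. Proof of Lemma 3

By monotonicity we may assume that $0<x<y<1$. We show that every term is polynomially small in $n=2^m$, and that all but $n^{o(1)}$ terms are much smaller.

*A bound for every term.* We use [14, Theorem 2.1]. There is an absolute constant $c_0$ with the following property. Let an increasing event in $\{0,1\}^n$ be invariant under a transitive group of coordinate permutations. If its probability under i.i.d. Bernoulli$(x)$ coordinates exceeds $\delta$, then its probability at parameter $x+c_0\log(1/(2\delta))/\log n$ exceeds $1-\delta$.

Consider a complete binary tree of depth $m$ whose gates at height $i$ are AND if $s_i=+$ and OR if $s_i=-$. With i.i.d. Bernoulli$(x)$ leaves, the root equals one with probability $f_s(x)$. This event is increasing and invariant under the automorphisms of the tree, which act transitively on the leaves. Taking $\delta=\frac12n^{-(y-x)/c_0}$ gives
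$$\min\{f_s(x),1-f_s(y)\}\le2^{-m(y-x)/c_0}\quad\text{for every }s.\tag{9}$$

*A bound for most terms.* For $0<x<y<1$, put
$$\Gamma_1=\ln\frac yx,\qquad\Gamma_2=\ln\frac{1-x}{1-y},\qquad\Gamma=\Gamma_1+\Gamma_2.$$
Then $\min\{x,1-y\}\le\sqrt{x(1-y)}\le e^{-\Gamma/2}$.

Applying $f_+$ to both $x$ and $y$ increases $\Gamma$ by $\Gamma_1-\ln\frac{1+y}{1+x}$. This is at least $\Gamma_1/2$, because $(1+t)/\sqrt t$ is decreasing on $(0,1]$. By the symmetry $(x,y)\mapsto(1-y,1-x)$, applying $f_-$ increases $\Gamma$ by at least $\Gamma_2/2$.

Thus $\Gamma$ never decreases, and after any prefix of $s$ one of the two possible next signs multiplies it by at least $5/4$. Mark one such sign after each prefix.

Let $\Gamma_0$ be the initial value, and let $\nu=O(\log m)$ be the least nonnegative integer with $(5/4)^\nu\Gamma_0\ge4m$. A string with at least $\nu$ marked steps contributes at most $e^{-2m}$. A string is determined by the set of times at which it takes the marked step, so at most $(m+1)^\nu$ strings have fewer than $\nu$ marked steps. By (9), the sum is at most
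$$2^me^{-2m}+(m+1)^\nu\,2^{-m(y-x)/c_0}.$$
Since $(m+1)^\nu=2^{O(\log^2m)}$, the lemma follows. ∎

### D. Proof of Lemma 4

Include the private random variable of Node 1 in $C$; Node 2 simply ignores it. Write $\mathbf S$ and $\mathbf Y$ for all source and output blocks.

Each triple $(S_i,\widetilde V_i,Y_i)$ is within $\epsilon$ of its i.i.d. counterpart, and takes at most $2^{O(n)}$ values. By coupling and Fano's inequality, the entropy of any of its sub-vectors is within $O(n\,h(\epsilon))$ of its i.i.d. value. All implied constants depend only on the alphabet sizes.

*Initial segments at Node 2.* Let $\tau$ contain the first $t_i$ positions of block $i$. Expand $H(\widetilde V[\tau]\,|\,CJ)$ by the chain rule, in the order of Node 2. With probability at least $1-\epsilon$, every rule of Node 2 returns the true bit when applied to the true earlier bits.

By Fano's inequality, a linked position therefore contributes at most $h(\epsilon)$. A local position $(i,j)$ contributes at most
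$$H(\widetilde V_i^j|\widetilde V_i^{1:j-1})\le I(\widetilde V_i^j;Y_i|\widetilde V_i^{1:j-1})+h(\epsilon).$$
The right side bounds the contribution in both cases. Summing gives
$$H(\widetilde V[\tau]\,|\,C)\le\ell+\sum_iI(\widetilde V_i^{1:t_i};Y_i)+k\bar Ln\,h(\epsilon).$$
Since $C,S_1,\dots,S_k$ are independent, we also have
$$H(\widetilde V[\tau]\,|\,C)\ge I(\widetilde V[\tau];\mathbf S\,|\,C)=I(\widetilde V[\tau]\,C;\mathbf S)\ge\sum_iI(\widetilde V_i^{1:t_i};S_i).$$
Under the i.i.d. law, $I(V^{1:t};S^{1:n})-I(V^{1:t};Y^{1:n})$ is the sum of the first $t$ deficits. Combining the two displays proves the claim.

*Final segments at Node 1.* Let $\sigma$ be the complement of $\tau$, and let it contain the first $t_i$ positions of block $i$. Given $C=c$, the joint law of $(\mathbf S,\widetilde V[\sigma])$ has the form
$$\chi(c,v[\sigma])\prod_i\psi_i(s_i,v_i^{1:t_i}).$$
Here $\psi_i$ collects the source law and the local rules of block $i$, and $\chi$ is the indicator that the linked bits obey their rules.

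Consequently, given $(C,\widetilde V[\sigma])$, the source blocks are independent, and the law of $S_i$ depends only on $\widetilde V_i^{1:t_i}$. The same holds with $\sigma$ replaced by the set of all positions. Each $Y_i$ is generated from $(S_i,\widetilde V_i)$ with independent noise. Hence
$$H(\mathbf S|\widetilde V[\sigma]C)=\sum_iH(S_i|\widetilde V_i^{1:t_i}),\qquad H(\mathbf S|\widetilde VC)=\sum_iH(S_i|\widetilde V_i),\qquad H(\mathbf Y|\widetilde VC)=\sum_iH(Y_i|\widetilde V_i).$$
Also $H(\mathbf Y|\widetilde V[\sigma]C)\le\sum_iH(Y_i|\widetilde V_i^{1:t_i})$. It follows that
$$\begin{aligned}
H(\widetilde V|\widetilde V[\sigma]\,C\,\mathbf Y)&\ge I(\widetilde V;\mathbf S|\widetilde V[\sigma]C)-I(\widetilde V;\mathbf Y|\widetilde V[\sigma]C)\\
&\ge\sum_i\big[I(\widetilde V_i;S_i|\widetilde V_i^{1:t_i})-I(\widetilde V_i;Y_i|\widetilde V_i^{1:t_i})\big]\\
&\ge d(\tau)-O(kn\,h(\epsilon)).
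\end{aligned}$$
Node 2 recovers $\widetilde V$ from $(\mathbf Y,C,J)$ with error probability at most $\epsilon$. By Fano's inequality, the left side is at most $\ell+O(kn\,h(\epsilon))$. ∎

### E. Proof of Lemma 5

We use the expansion, familiar from information combining [19],
$$h\Big(\frac{1-\theta}2\Big)=1-\sum_{r\ge1}c_r\theta^{2r},\qquad c_r=\frac1{2r(2r-1)\ln2},\qquad\sum_{r\ge1}c_r=1.$$
Write $\mu_r=\mu_r(W)$ and $\mu_r'=\mu_r(W')$, and let $r_0$ be the first index at which they differ. Choose $N=2^a$ so large that
$$g:=c_{r_0}\mu_{r_0}^N-\mu_{r_0}'^N>0.$$
The sequence $\mu_r'$ is nonincreasing. So for every nonincreasing nonnegative sequence $(\pi_r)$,
$$\sum_rc_r\pi_r\big(\mu_r^N-\mu_r'^N\big)\ge\pi_{r_0}\Big(c_{r_0}\mu_{r_0}^N-\mu_{r_0}'^N\sum_{r\ge r_0}c_r\Big)\ge\pi_{r_0}\,g.\tag{10}$$

Take $\pi_r=1$. By (7), this gives $H(W'^{-a})-H(W^{-a})\ge g$. Since $G_{n'}$ is invertible, the claim for $t=n'$ follows.

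Now let $t\le n'$. Given the observations, the input bits are independent, with biases $\theta_1,\dots,\theta_{n'}$. Complementing an input only translates the output vector. The entropy of the first $t$ outputs is therefore a function of these biases alone.

Fix all biases except $\theta_j$. The first $t$ outputs have the form $R\oplus B^j\xi$, where $\xi$ is a fixed vector and $R$ is independent of $B^j$. If $\xi=0$, their entropy does not depend on $\theta_j$.

Otherwise, choose a coordinate at which $\xi$ equals one. The output is described by its class modulo $\{0,\xi\}$, which is the class of $R$, together with this coordinate. Given the class, let $\vartheta$ be the bias of this coordinate of $R$. The corresponding output bit has bias $\vartheta\theta_j$, so the entropy equals
$$H(\text{class})+1-\sum_rc_r\,\mathbb E[\vartheta^{2r}]\,\theta_j^{2r}.$$
The coefficients $\mathbb E[\vartheta^{2r}]$ are nonnegative and nonincreasing in $r$. By (7) and (10), replacing the $j$th copy of $W^{-a}$ by $W'^{-a}$ cannot decrease the expected entropy. Replacing the copies one at a time gives $\Phi_t(W')\ge\Phi_t(W)$.

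Finally, if $M(W')\ge M(W)+\alpha$, then $r_0=1$. We may choose $N$ with $(1-\alpha)^N<c_1$, and then $g\ge\alpha^N(c_1-(1-\alpha)^N)$. Both choices depend only on $\alpha$. ∎
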